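# LOCAL LINEAR SMOOTHERS ARE FULLY MINIMAX EFFICIENT AMONG ESTIMATORS WITH LIMIT LAWS

Claude

*Autonomous unpublished manuscript*

For estimating a regression function at a point under a second-order smoothness bound, the best local linear smoother is known to have asymptotic minimax efficiency at least 89.6%. We show that the figure is exactly 100% among estimators that, under normal errors and at each fixed function in the class, have a centered limit law at the optimal rate, or are asymptotically normal or symmetric, or have a consistently estimable centered law. The bias is unrestricted, and neither linearity nor uniform convergence is assumed. The main tools are a convolution theorem for biased estimators and a category argument. The lower bound extends to closed convex classes having the same power-law modulus of continuity in every neighborhood, including Hölder classes. Under normal errors, uniform asymptotic normality also raises the cost of adapting between one and two derivatives from $\log n$ to just above $\log^2 n$, and it excludes the optimal MISE rate on Sobolev balls with integrability index below 2.

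*Key words and phrases.* Local linear smoothers, convolution theorem, minimax efficiency, modulus of continuity, asymptotic normality, Baire category.

**1. Introduction.** Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be a random sample, and suppose that $m(x)=E(Y|X=x)$ is to be estimated at a point $x_0$. Two standard constraints are

$$\mathscr D_2=\{m:\ |m(x_0)|\le C^*,\ |m(x)-m(x_0)-m'(x_0)(x-x_0)|\le C(x-x_0)^2/2\},$$

$$\mathscr D_1=\{m:\ |m(x_0)|\le C^*,\ |m(x)-m(y)|\le C|x-y|\}.$$

Let $\mathscr C_j$ consist of the joint laws with $m\in\mathscr D_j$, conditional variance at most $B$, and a design density that satisfies a fixed Hölder condition and is at least $b$ at $x_0$.

Fan (1993) studied the local linear smoother $\hat m_2$ with the Epanechnikov kernel and bandwidth $(15B/bC^2n)^{1/5}$, and the local constant smoother $\hat m_1$ with the triangular kernel and bandwidth $(3B/bC^2n)^{1/3}$. Both have a small ridge in the denominator. His Theorems 5 and 7 show that their maximum mean squared errors (MSE) over $\mathscr C_2$ and $\mathscr C_1$ are at most $(\Lambda_2+o(1))n^{-4/5}$ and $(\Lambda_1+o(1))n^{-2/3}$, where

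$$\Lambda_2=\tfrac34\,15^{-1/5}C^{2/5}(B/b)^{4/5},\qquad \Lambda_1=3^{-1/3}(BC/b)^{2/3}.\tag{1.1}$$

No linear smoother improves on $\Lambda_2$. For arbitrary estimators his lower bounds are $0.896^2\Lambda_2$ and $0.92^2\Lambda_1$.

Which nonlinear estimators can exploit this gap? In parametric problems such questions are answered by the convolution theorem of Hájek (1970) and by the theorem of Le Cam (1953) that superefficiency is exceptional. These results do not apply here. The bias of a good estimator has the order of its standard deviation, and it changes between regression functions that the data cannot tell apart.

This paper supplies counterparts of both theorems. Their main consequence is as follows. Suppose that, for one admissible design density with value $b$ at $x_0$ and for $N(0,B)$ errors, an estimator $T_n$ has this property: for each fixed $m\in\mathscr D_2$ there are constants $\mu_n(m)$ such that $n^{2/5}(T_n-\mu_n(m))$ converges in law. Then

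$$\liminf_{n\to\infty}\,n^{4/5}\sup_{\mathscr C_2}E(T_n-m(x_0))^2\ \ge\ \Lambda_2 .\tag{1.2}$$

The centering and the limit may depend on $m$ in any way. The same bound holds if $T_n$ is asymptotically normal with any scaling, or asymptotically symmetric, or if its centered law can be estimated consistently. Thus $\Lambda_2$ is the exact minimax constant in each of these classes. Some restriction is needed, since under normal errors the unrestricted constant is strictly smaller. We do not determine that smaller constant.

Section 2 defines the classes of estimators. Section 3 gives the convolution theorem and shows when its hypothesis is automatic. Section 4 contains the minimax results, including two on rates of convergence. Section 5 discusses their scope and earlier work, and Section 6 contains the proofs.

**2. Estimators that are regular up to bias.** All lower bounds are proved in the normal submodel

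$$Y=m(X)+\varepsilon,\qquad X\sim G,\qquad \varepsilon\sim N(0,B)\text{ independent of }X,\qquad m\in\mathscr F.\tag{2.1}$$

Here $G$ is a fixed law on a measurable space $J$ containing $x_0$. The class $\mathscr F$ is a nonempty convex set of bounded measurable functions, closed in the norm $\|\cdot\|_\infty$. Topological terms refer to this norm and are relative to $\mathscr F$. A set is *meager* if it is a countable union of nowhere dense sets. By Baire's theorem, $\mathscr F$ is not meager. Write $\|u\|^2=\int u^2\,dG$.

When $\mathscr F=\mathscr D_j$, we take $J$ to be a compact interval with $x_0$ in its interior and restrict $m$ to $J$. We take $G$ to have a density $g$ that is admissible in $\mathscr C_j$ and has $g(x_0)=b$. Then (2.1) is part of $\mathscr C_j$.

Let $T_n$ be any estimator. It may use $G$, $B$ and $\mathscr F$. For a rate $r_n>0$, put

$$\rho_n(m)=r_n^{-2}E_m(T_n-m(x_0))^2,$$

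and let $S_n(m)$ and $\check S_n(m)$ be the laws of $T_n/r_n$ and $-T_n/r_n$. To compare laws without regard to bias, let $d(Q,Q')$ be the infimum of the Lévy distance between $Q$ and the translates of $Q'$. This is a pseudometric. It is bounded by the Kolmogorov distance, and it vanishes exactly when $Q'$ is a translate of $Q$.

Two sequences $(m_n)$ and $(m_n')$ in $\mathscr F$ are *neighbors* if

$$\|m_n'-m_n\|_\infty\to0\quad\text{and}\quad n\|m_n'-m_n\|^2=O(1).$$

DEFINITION. The estimator $T_n$ is *regular up to bias* along $(m_n)$ if $d(S_n(m_n),S_n(m_n'))\to0$ for every neighbor $(m_n')$. It is *locally symmetric* along $(m_n)$ if $d(S_n(m_n'),\check S_n(m_n'))\to0$ for every neighbor. When $m_n\equiv m$, we say "at $m$."

Hájek's regularity requires the law of $T_n$ to move exactly as the estimand does. Here it may move by any amount. The following condition involves only one fixed regression function.

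CONDITION 1 (at $m$). At least one of the following holds under $P_m$.

(i) For some constants $\mu_n$, $(T_n-\mu_n)/r_n$ converges in law.

(ii) For some constants $\mu_n$ and $\sigma_n>0$, $(T_n-\mu_n)/\sigma_n\Rightarrow N(0,1)$.

(iii) $d(\hat S_n,S_n(m))\to0$ in probability.

(iv) $d(S_n(m),\check S_n(m))\to0$.

In (iii), $\hat S_n$ is a random distribution computed from the data, such as a bootstrap distribution. It is specified together with $T_n$ and does not depend on $m$.

**3. Asymptotic properties.** If only the location of a sampling distribution changes locally, then it must change linearly, and the estimator splits into a linear statistic and independent noise.

THEOREM 1. *Let $T_n$ be regular up to bias along $(m_n)$, and let $\bar T_n=(T_n-\mu_n)/r_n$ be tight under $P_{m_n}$ for some constants $\mu_n$. Let $(m_n+u_{n,j})$, $1\le j\le k$, be neighbors of $(m_n)$ with $nB^{-1}\int u_{n,j}u_{n,l}\,dG\to\Gamma_{jl}$. Put*

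$$\Delta_{n,j}=B^{-1}\sum_{i=1}^n u_{n,j}(X_i)\,(Y_i-m_n(X_i)).\tag{3.1}$$

*Every subsequence has a further subsequence along which, for some $\gamma\in\mathbb R^k$ and some law $M$,*

$$\bar T_n=\gamma^T\Delta_n+V_n,\qquad (\Delta_n,V_n)\Rightarrow N(\Gamma t,\Gamma)\otimes M$$

*under $m_n+\sum_jt_ju_{n,j}$, for every $t\in\mathbb R^k$.*

Call $m\in\mathscr D_2$ *inner* if it satisfies the defining inequalities with constants strictly smaller than $C$ and $C^*$. At such a function the linear statistic is a kernel smoother.

COROLLARY. *Let $\mathscr F=\mathscr D_2$, $h=n^{-1/5}$ and $r_n=h^2$. Suppose that $T_n$ is regular up to bias at an inner $m$ and that $\bar T_n$ is tight under $P_m$. Every subsequence has a further subsequence along which, for some $K\in L_2(\mathbb R)$,*

$$T_n=\mu_n+\frac1{nhb}\sum_{i=1}^nK\Big(\frac{X_i-x_0}{h}\Big)(Y_i-m(X_i))+r_nV_n .$$

*Here $V_n$ is asymptotically independent of the normalized sum, and it has the same limit law under all alternatives $m+h^2\psi((\cdot-x_0)/h)$ with $\psi\in C_c^\infty(\mathbb R)$.*

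The next theorem shows that, outside a meager set, the local hypotheses follow from behavior at a single function.

THEOREM 2. *For any $T_n$, $r_n$ and $\hat S_n$, there is a meager set $\mathscr N\subset\mathscr F$ with the following property. Let $m\notin\mathscr N$ and let $m_n\to m$ in $\mathscr F$. If* (i), (ii) *or* (iii) *holds at $m$, then $T_n$ is regular up to bias along $(m_n)$. If* (iv) *holds at $m$, then $T_n$ is locally symmetric along $(m_n)$.*

**4. Asymptotic minimax theory.**

4.1. *The one-dimensional subproblem.* The factor $0.896^2$ arises because nonlinear estimators of a bounded normal mean improve on affine ones. Regular and symmetric estimators cannot make this improvement.

THEOREM 3. *Suppose that $m_n\pm u_n\in\mathscr F$, $\|u_n\|_\infty\to0$, $n\|u_n\|^2/B\to\tau^2<\infty$ and $u_n(x_0)/r_n\to\theta\in\mathbb R$. If $T_n$ is regular up to bias or locally symmetric along $(m_n)$, then*

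$$\liminf_{n\to\infty}\tfrac12\{\rho_n(m_n+u_n)+\rho_n(m_n-u_n)\}\ \ge\ \frac{\theta^2}{1+\tau^2}.\tag{4.1}$$

*If the average converges to this bound, then under $P_{m_n}$, with $\Delta_n$ as in* (3.1),

$$\frac{T_n-m_n(x_0)}{r_n}=\frac{\theta}{1+\tau^2}\,\Delta_n+o_P(1).\tag{4.2}$$

4.2. *Modulus of continuity and the lower bound.* For $U\subset\mathscr F$, define

$$\omega_U(\epsilon)=\sup\{m_1(x_0)-m_0(x_0):\ m_0,m_1\in U,\ \|m_1-m_0\|\le\epsilon\}.$$

CONDITION 2. There are $A>0$ and $p\in(0,1)$ such that $\liminf_{\epsilon\to0}\epsilon^{-p}\omega_U(\epsilon)\ge A$ for every nonempty open $U\subset\mathscr F$.

Under this condition, put $q=1-p$, $r_n=n^{-p/2}$ and

$$\Lambda=\tfrac14\,p^pq^qA^2(4B)^p.\tag{4.3}$$

This is the constant in Theorem 6 of Fan (1993) with its loss factor $\xi_p$ removed.

THEOREM 4. *Assume Condition* 2. *Let $T_n$ be any estimator, and let $\mathscr E$ be the set of $m$ at which it satisfies Condition* 1.

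(a) *If $\mathscr E$ is not meager, in particular if $\mathscr E=\mathscr F$, then $\liminf_n\sup_{m\in\mathscr F}\rho_n(m)\ge\Lambda$.*

(b) *For every $m\in\mathscr E$ outside a meager set, $\limsup_n\rho_n(m)\ge\Lambda$.*

EXAMPLE (Hölder constraints). Let $J$ and $g$ be as for $\mathscr D_j$. Let $s>0$ and $k=\lceil s\rceil-1$, and let $\mathscr F$ be defined by $|m^{(k)}(x)-m^{(k)}(y)|\le C|x-y|^{s-k}$. By scaling, the modulus of this constraint in $L_2(\mathbb R)$ is $A_0\epsilon^p$ with $p=2s/(2s+1)$. We check Condition 2 with $A=A_0b^{-p/2}$.

A nearly extremal pair can be taken of the form $\pm u$. The functions $u,\dots,u^{(k)}$ are bounded, so a slowly varying cutoff makes $u$ compactly supported at arbitrarily small cost. Put $u_h=h^su((\cdot-x_0)/h)$ and fix $m\in\mathscr F$ and $\eta>0$.

If $s$ is an integer, obtain $\tilde m$ by setting $m^{(s)}=0$ on a short interval around $x_0$. Then $\tilde m\pm u_h\in\mathscr F$ for small $h$.

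If $s$ is not an integer, let $\tilde m$ be a mollification of $(1-\eta)m$. Its Hölder quotients are at most $\eta C$ at distances below some $\delta>0$. Those of $u_h$ tend uniformly to 0 at distances above $\delta$. Hence $\tilde m\pm(1-\eta)u_h\in\mathscr F$ for small $h$.

In both cases $\tilde m$ is arbitrarily close to $m$, which gives Condition 2.

4.3. *Efficiency of the local linear smoother.* For $\mathscr D_1$ and $\mathscr D_2$ the bound is attained. The rates are $r_n=n^{-1/3}$ and $r_n=n^{-2/5}$, respectively.

THEOREM 5. (a) *For $j=1,2$, the class $\mathscr D_j$ satisfies Condition* 2 *with $\Lambda=\Lambda_j$, and $\hat m_j$ satisfies* (i)–(iv) *at every $m\in\mathscr D_j$, for a suitable $\hat S_n$. If $T_n$ satisfies Condition* 1 *in model* (2.1) *on a nonmeager subset of $\mathscr D_j$, then*

$$\liminf_{n\to\infty}\ \frac{\sup_{\mathscr C_j}E(T_n-m(x_0))^2}{\sup_{\mathscr C_j}E(\hat m_j-m(x_0))^2}\ \ge\ 1 .$$

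(b) *Suppose that $\limsup_n\sup_{\mathscr D_2}\rho_n\le\Lambda_2$ and that $T_n$ is regular up to bias or locally symmetric at an inner $m$. Then $T_n-\hat m_2=o_P(n^{-2/5})$ under $P_m$.*

(c) *In model* (2.1) *there is an estimator with $\limsup_n\sup_{\mathscr D_2}\rho_n<\Lambda_2$. Every such estimator violates all of* (i)–(iv) *outside a meager subset of $\mathscr D_2$, whichever $\hat S_n$ is specified.*

4.4. *The cost of asymptotic normality.* Asymptotic normality also restricts rates. Put

$$\delta_n(m)=\inf_{\mu,\ \sigma>0}\ \sup_y\big|P_m(T_n\le y)-\Phi((y-\mu)/\sigma)\big|.$$

Call $T_n$ *uniformly asymptotically normal* on a class if $\delta_n\to0$ uniformly there.

Without this requirement, adaptation between one and two derivatives is possible with MSE of order $(\log n/n)^{2/3}$ on the rougher class, and no better [Lepskii (1990), Brown and Low (1996)]. With it, the logarithm must be more than squared.

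THEOREM 6. *Consider model* (2.1) *with $\mathscr F=\mathscr D_1$, and let $\lambda_n\ge1$. There is an estimator that is uniformly asymptotically normal on $\mathscr D_1$ and has maximum MSE*

$$O\big((\lambda_n^2/n)^{2/3}\big)\ \text{ on }\mathscr D_1,\qquad O(n^{-4/5})\ \text{ on }\mathscr D_1\cap\mathscr D_2,$$

*if and only if $\lambda_n/\log n\to\infty$.*

Next let $G$ be uniform on $[0,1]$, let $k\ge1$ be an integer, and put

$$\mathscr W=\{m:\ \|m\|_\infty\le C^*,\ \|m^{(k)}\|_{L_\nu}\le C\},\qquad 1\le\nu<2 .$$

The minimax mean integrated squared error (MISE) has order $n^{-2k/(2k+1)}$, and linear estimators do not attain it [Nemirovskii, Polyak and Tsybakov (1985), Donoho and Johnstone (1998)]. The same is true of all uniformly asymptotically normal estimators.

THEOREM 7. *Assume $N(0,B)$ errors. Let $\hat m_n(x)$ be jointly measurable and asymptotically normal, uniformly in $m\in\mathscr W$ and $x\in[0,1]$. Then*

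$$n^{2k/(2k+1)}\sup_{m\in\mathscr W}E_m\int_0^1(\hat m_n-m)^2\,dx\to\infty .$$

**5. Discussion.**

5.1. *Scope of the bound.* Theorems 1–4 place no restriction on the dimension of $X$. For a convex class that fails Condition 2, Theorem 3 still gives the affine bound along any sequence of extremal pairs that meets its hypotheses.

The meager set in Theorem 4(b) cannot be removed, as the estimator $T_n=0$ shows. Nor is it enough to verify Condition 1 at the smoothest members of the class. The estimator constructed for Theorem 5(c) has a limit law whenever $m''(x_0)$ exists. Theorem 5(a) applies when a limit theorem holds under the same smoothness assumption that defines the risk.

The proofs of Theorems 1–4 use normal errors only through local asymptotic normality and continuity in total variation. They remain valid for an absolutely continuous error density with Fisher information $1/B$, with the score replacing $\varepsilon/B$ in (3.1). An asymmetric Laplace density with $\alpha$-quantile 0 and height $f_0$ at 0 has $B=\alpha(1-\alpha)/f_0^2$. This gives a lower bound for conditional quantiles with the variance factor of the local linear quantile smoother [Fan, Hu and Truong (1994)]. We do not prove a matching uniform upper bound for quantiles.

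5.2. *Relation to other work.* The modulus formula and the hardest subproblem are due to Donoho and Liu (1991) and Donoho (1994). Fan (1993) brought them to regression through normal submodels. Later comparisons with unrestricted procedures also leave a constant factor. Examples are Armstrong and Kolesár (2018) for two-sided confidence intervals and Young (2026), whose bounds become exact as the dimension grows. That nonlinear estimators can improve on minimax linear ones was shown by Sacks and Strawderman (1982), and the existence statement in Theorem 5(c) is a version of their result.

The closest exact result is that of Low (1995): affine estimators give the best trade-off between maximum bias and maximum variance. See also Derumigny and Schmidt-Hieber (2023). These two maxima can occur at different functions, so the trade-off gives (1.2) only when the variance is known to be locally constant. Theorem 2 derives local constancy of the centered law from hypotheses at one function. The symmetric case of Theorem 3 needs no constancy. Its use of the information inequality follows Brown and Low (1991).

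Van der Vaart (1991) showed that regular estimation in Hájek's sense forces a functional to be differentiable. Pfanzagl (2000) showed that locally uniform limit laws centered at the estimand are generally unavailable at nonparametric rates. Brown, Low and Zhao (1997) exhibited widespread superefficiency in nonparametric problems. What appears to be new in Theorem 1 is that the centering is free and its linearity is a conclusion. A related finite-sample characterization, for transformations preserving normality, is due to Ghosh (1969). The last step of Lemma 1 is the usual characteristic function proof of Hájek's theorem.

The category argument is the classical one of Osgood and Baire. Putter and van Zwet (1996) used it to study bootstrap consistency. Beran (1997) connected bootstrap consistency with the parametric convolution theorem.

**6. Proofs.** In the setting of Theorem 1, the log likelihood ratio of $m_n+\sum_jt_ju_{n,j}$ to $m_n$ satisfies, under $P_{m_n}$,

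$$t^T\Delta_n-\frac1{2B}\sum_i\Big(\sum_jt_ju_{n,j}(X_i)\Big)^2=t^T\Delta_n-\tfrac12t^T\Gamma t+o_P(1),\qquad\Delta_n\Rightarrow N(0,\Gamma).\tag{6.1}$$

Indeed, $\operatorname{Var}\sum_iu^2(X_i)\le n\|u\|^2\|u\|_\infty^2$, and $\Delta_n$ is normal given the design. Hence neighbors are mutually contiguous.

Suppose that $(\bar T_n,\Delta_n)\Rightarrow(T,Z)$ under $P_{m_n}$. By Le Cam's third lemma [van der Vaart (1998), Theorem 6.6], the limit under the alternative $t$ is the law of $(T,Z)$ under

$$dQ_t=\exp(t^TZ-\tfrac12t^T\Gamma t)\,dQ_0 .$$

The definitions of Section 2 pass to subsequences, and we use this without comment.

LEMMA 1. *Let $Z\sim N(0,\Gamma)$ under $Q_0$. Suppose that, for each $t$ in $\Sigma=\{t:t_j\ge0,\ \sum t_j\le1\}$, the law of $T$ under $Q_t$ is that of $T+\kappa(t)$ under $Q_0$. Then $T-\gamma^TZ$ is independent of $Z$ for some $\gamma$, and $\kappa(t)=\gamma^T\Gamma t$.*

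PROOF. Since $Q_t$ is continuous in total variation, $\kappa$ is continuous, and $\kappa(0)=0$. Let $\phi(s)=E_0e^{isT}$. Fix $v\in\Sigma$, put $\tau^2=v^T\Gamma v$, and define

$$F(s,z)=E_0\exp(isT+zv^TZ-z^2\tau^2/2),\qquad s\in\mathbb R,\ z\in\mathbb C .$$

This function is entire in $z$, and

$$|F(s,z)|\le\exp\{\tau^2(\operatorname{Im}z)^2/2\}.\tag{6.2}$$

By hypothesis, $F(s,z)=\phi(s)e^{is\kappa(zv)}$ for $z\in[0,1]$.

Choose $s_0\ne0$ with $\phi(s_0)\ne0$. The identity $F(s_0,z)F(-s_0,z)=|\phi(s_0)|^2$ holds on $[0,1]$ and therefore on $\mathbb C$. So $F(s_0,\cdot)$ has no zeros, and it equals $\phi(s_0)e^{H}$ for an entire $H$ with $H(0)=0$.

By (6.2) and the Borel–Carathéodory inequality, $H$ is a polynomial of degree at most 2. On $[0,1]$ it equals $is_0\kappa(zv)$, so $H(z)=i(a_1z+a_2z^2)$ with real coefficients. By (6.2), $\operatorname{Re}H(x+i)=-a_1-2a_2x$ is bounded above for real $x$. Hence $a_2=0$ and $\kappa(zv)=z\kappa(v)$.

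It follows that $F(s,z)=\phi(s)e^{isz\kappa(v)}$ for all $s$ and $z$. Differentiating at $z=0$ gives $\kappa(v)=c^Tv$, where

$$c=E_0(e^{is_0T}Z)/(is_0\phi(s_0)).$$

The vector $c$ is real because $\kappa$ is. It lies in the range of $\Gamma$ because $Z$ does. Write $c=\Gamma\gamma$. Then

$$E_0e^{isT+v^TZ}=\phi(s)\exp(is\gamma^T\Gamma v+\tfrac12v^T\Gamma v)$$

for $v\in\Sigma$, and by analytic continuation for $v\in\mathbb C^k$. Taking $v=i(y-s\gamma)$ with $y\in\mathbb R^k$ gives

$$E_0e^{is(T-\gamma^TZ)+iy^TZ}=\phi(s)e^{s^2\gamma^T\Gamma\gamma/2}\cdot e^{-y^T\Gamma y/2},$$

which proves independence. □

PROOF OF THEOREM 1. Choose a subsequence along which $(\bar T_n,\Delta_n)\Rightarrow(T,Z)$. For $t\in\Sigma$, convexity shows that $(m_n+\sum_jt_ju_{n,j})$ is a neighbor of $(m_n)$ in $\mathscr F$. By regularity, the laws of $T$ under $Q_t$ and $Q_0$ are at $d$-distance 0. Lemma 1 shows that $V=T-\gamma^TZ$ is independent of $Z$ under $Q_0$. Since $dQ_t/dQ_0$ depends only on $Z$, the independence and the law of $V$ persist under every $Q_t$. □

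PROOF OF THE COROLLARY. Write $\Delta_n(\psi)$ for (3.1) with $u_n=h^2\psi((\cdot-x_0)/h)$. Take an orthonormal basis $\psi_1,\psi_2,\dots$ of $L_2(\mathbb R)$ from $C_c^\infty$. Since $m$ is inner, a small multiple of each corresponding perturbation keeps $m$ in $\mathscr D_2$.

Along a diagonal subsequence, $(\bar T_n,\Delta_n(\psi_1),\dots)\Rightarrow(T,Z_1,\dots)$, where the $Z_j$ are independent $N(0,b/B)$. By Lemma 1, $T-\sum_{j\le k}\gamma_jZ_j$ is independent of $Z_1,\dots,Z_k$. The coefficient $\gamma_j$ is determined by the shift in direction $j$, so it does not depend on $k$. Thus

$$|E_0e^{isT}|\le\exp\Big(-\frac{s^2b}{2B}\sum_{j\le k}\gamma_j^2\Big)$$

for all $s$ and $k$. It follows that $\sum\gamma_j^2<\infty$ and that $T-\sum\gamma_jZ_j$ is independent of all the $Z_j$.

Since $E\Delta_n(\psi)^2\le B^{-1}\|g\|_\infty\int\psi^2$, the joint convergence extends to every $\psi\in L_2$. Put $K=(b/B)\sum\gamma_j\psi_j$ and apply the third lemma. □

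LEMMA 2. *Let $(m_n)$ and $(m_n')$ be neighbors. Suppose that $(T_n-\mu_n)/\sigma_n\Rightarrow N(0,1)$ under $m_n$ and that $(T_n-\mu_n')/\sigma_n'\Rightarrow N(0,1)$ under $m_n'$. Then*

$$\sigma_n'/\sigma_n\to1,\qquad\limsup|\mu_n'-\mu_n|/\sigma_n\le\limsup\sqrt{n/B}\,\|m_n'-m_n\| .$$

PROOF. We may assume that $\sqrt{n/B}\,\|m_n'-m_n\|\to\tau$. The event $\{T_n\le\mu_n+y\sigma_n\}$ has limiting probability $\Phi(y)$ under $m_n$. By (6.1) and the Neyman–Pearson lemma, all limit points of its probability under $m_n'$ lie in $[\Phi(y-\tau),\Phi(y+\tau)]$. Convergence of distribution functions to $\Phi$ is uniform, so

$$\limsup\Big|\frac{\mu_n-\mu_n'}{\sigma_n'}+y\Big(\frac{\sigma_n}{\sigma_n'}-1\Big)\Big|\le\tau\qquad\text{for every }y .$$

Take $y=0$, and then let $y\to\infty$. □

PROOF OF THEOREM 2. For fixed $n$, the law of the sample is continuous in $m$ in total variation. The following functions of $m$ are therefore lower semicontinuous:

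$$f_n^1=\sup_{n'\ge n}d(S_n,S_{n'}),\qquad f_n^2=\delta_n,\qquad f_n^3=E_m\,d(\hat S_n,S_n(m)),\qquad f_n^4=d(S_n,\check S_n).$$

Parts (i)–(iv) of Condition 1 imply $f_n^a(m)\to0$ for $a=1,\dots,4$, respectively. The sets

$$\{m:\ f_n^a(m)\le1/k\text{ for all }n\ge l\},\qquad a\le4,\quad k,l\ge1,$$

are closed, so their boundaries are nowhere dense. Let $\mathscr N$ be the union of these boundaries. If $m\notin\mathscr N$ and $f_n^a(m)\to0$, then for every $k$ there are an index $l$ and a neighborhood of $m$ on which $f_n^a\le1/k$ for all $n\ge l$.

Let $m_n\to m$, and let $(m_n')$ be a neighbor. Then $m_n'\to m$ as well, so $f_n^a(m_n)\to0$ and $f_n^a(m_n')\to0$. For $a=4$ this is the assertion.

For $a=1$ and large $n$,

$$d(S_n(m_n),S_n(m_n'))\le2/k+d(S_l(m_n),S_l(m_n')),$$

and the last term tends to 0 by continuity of $S_l$.

For $a=2$, Lemma 2 shows that the two approximating normal laws have standard deviations with ratio tending to 1. After a translation, their Kolmogorov distance tends to 0.

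For $a=3$, contiguity shows that both $d(\hat S_n,S_n(m_n))$ and $d(\hat S_n,S_n(m_n'))$ tend to 0 in $P_{m_n}$-probability. The triangle inequality completes the proof. □

PROOF OF THEOREM 3. Put $\bar T_n=(T_n-m_n(x_0))/r_n$. Consider a subsequence along which the average in (4.1) has a finite limit $R$. Then $\bar T_n$ is tight under $m_n+u_n$, and hence under $m_n$. Pass to a further subsequence with $(\bar T_n,\Delta_n)\Rightarrow(T,Z)$. Fatou's lemma gives

$$R\ge\tfrac12\{E_1(T-\theta)^2+E_{-1}(T+\theta)^2\}.\tag{6.3}$$

If $\tau=0$, the right side is $E_0T^2+\theta^2$ and both claims follow. Assume that $\tau>0$.

Since $E_1T^2<\infty$, the Cauchy–Schwarz inequality shows that

$$\kappa(z)=E_0\,Te^{zZ-z^2\tau^2/2}$$

is entire. Moreover, $\kappa(t)=E_tT$ and $\kappa'(\pm1)=\operatorname{Cov}_{\pm1}(T,Z)$.

We claim that $\kappa$ is a polynomial of degree at most 2. In the regular case it is affine, by Lemma 1. In the locally symmetric case, $T$ is symmetric about $\kappa(t)$ under $Q_t$ for $|t|\le1$. With $F$ as in Lemma 1, taking $v=1$, this means that

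$$F(s,z)=e^{2is\kappa(z)}F(-s,z)$$

for $z\in[-1,1]$, and hence for all $z\in\mathbb C$. Choose $s\ne0$ with $F(s,0)\ne0$. The entire functions $F(s,\cdot)$ and $F(-s,\cdot)$ have the same zeros, with the same multiplicities, and by (6.2) they have order at most 2. By Hadamard's factorization theorem, their ratio is the exponential of a polynomial of degree at most 2. This proves the claim.

Write $\kappa(t)=a_0+a_1t+a_2t^2$. We have $\operatorname{Var}_{\pm1}T\ge(a_1\pm2a_2)^2/\tau^2$, with equality only if $T$ is an affine function of $Z$. Thus (6.3) gives

$$R\ge(a_0+a_2)^2+(a_1-\theta)^2+\frac{a_1^2+4a_2^2}{\tau^2}\ge\frac{\theta^2}{1+\tau^2}.$$

Equality requires that $a_0=a_2=0$, that $a_1=\theta\tau^2/(1+\tau^2)$, and that $T$ be affine in $Z$. Then $T=\theta Z/(1+\tau^2)$. If the average risk converges to the bound, this holds for every subsequential limit, which proves (4.2). □

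PROOF OF THEOREM 4. Let $m\in\mathscr E\setminus\mathscr N$. Put $\tau_0^2=p/q$ and $\epsilon_n=2\tau_0\sqrt{B/n}$. Apply Condition 2 to balls about $m$ whose radii decrease slowly to 0. This gives pairs $m_n\pm u_n\to m$ in $\mathscr F$ with

$$2\|u_n\|\le\epsilon_n,\qquad 2u_n(x_0)\ge(A-o(1))\epsilon_n^p .$$

By convexity we may shrink $u_n$ so that $u_n(x_0)/r_n\to\theta=\tfrac12A(4B\tau_0^2)^{p/2}$. Every limit point of $n\|u_n\|^2/B$ is at most $\tau_0^2$. Theorems 2 and 3 give

$$\liminf_n\ \max_\pm\rho_n(m_n\pm u_n)\ge\frac{\theta^2}{1+\tau_0^2}=\Lambda.\tag{6.4}$$

If $\mathscr E$ is not meager, such an $m$ exists, and (a) follows.

For (b), note that $\rho_n$ is lower semicontinuous, being a supremum of continuous truncated risks. Add to $\mathscr N$ the boundaries of the closed sets $\{m:\rho_n(m)\le c\text{ for all }n\ge l\}$, for rational $c$ and $l\ge1$. Suppose that $m\in\mathscr E$ lies outside this meager set and that $\limsup\rho_n(m)<\Lambda$. Then $m$ is interior to one of the closed sets with $c<\Lambda$. This contradicts (6.4). □

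PROOF OF THEOREM 5. (a) Write $y=x-x_0$. Let $m\in\mathscr D_2$ have tangent line $\ell$ at $x_0$. Set $\tilde m=(1-\eta)\ell$ for $|y|\le\eta$ and $\tilde m=(1-\eta)m$ elsewhere. Then $\tilde m\to m$ as $\eta\to0$. Put

$$u_h=\tfrac C2(h^2-y^2)_+ .$$

If $h^2\le\eta^3$ and $Ch^2/2\le\eta C^*$, then $\tilde m\pm u_h\in\mathscr D_2$. Since $2u_h(x_0)=Ch^2$ and $\|2u_h\|^2\sim\frac{16}{15}bC^2h^5$, Condition 2 holds with $p=4/5$ and $A=(15/16b)^{2/5}C^{1/5}$.

For $m\in\mathscr D_1$, take $\tilde m(x)=(1-\eta)\,m(x_0+\operatorname{sgn}(y)(|y|-\eta)_+)$ and the perturbations $\pm C(h-|y|)_+$. These give $p=2/3$ and $A=(3C/b)^{1/3}$. In both cases (4.3) reduces to (1.1).

Now let $h$ be the bandwidth of $\hat m_2$, and let $T^\circ=\sum W_iY_i$ be the local linear intercept without the ridge. The ridge multiplies $T^\circ$ by a factor $1+O_P((nh)^{-4})$ that depends only on the design. With $K_0(t)=\frac34(1-t^2)_+$, the law of large numbers for the kernel moments gives

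$$W_i=(nhb)^{-1}K_0((X_i-x_0)/h)(1+o_P(1)),$$

uniformly in $i$. The weights reproduce lines. Hence, for any sequence $m_n\in\mathscr D_2$ with tangent lines $\ell_n$,

$$T^\circ=m_n(x_0)+\sum W_i(m_n-\ell_n)(X_i)+\sum W_i\varepsilon_i .$$

On the window, $|m_n-\ell_n|\le Ch^2/2$. By Chebyshev's inequality, the first sum is a constant plus $o_P(h^2)$. The second sum is conditionally normal with variance $(3B/5nhb)(1+o_P(1))$.

Thus $\hat m_2$ has the same centered normal limit along every sequence in $\mathscr D_2$. It is regular up to bias and satisfies (i)–(iv), with that limit as $\hat S_n$. The same argument applies to $\hat m_1$, with constants in place of lines and a ridge factor $1+O_P((nh)^{-1})$. Theorem 4(a) and Fan's upper bounds complete the proof of (a).

(b) Let $C'<C$ be a smoothness constant for $m$, and choose $R\ge1$ with $(C-C')R^2\ge C$. Let $m_n=\ell$ for $|y|\le Rh$ and $m_n=m$ elsewhere. Then $m_n\pm u_h\in\mathscr D_2$ for large $n$.

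The sequence $(m_n)$ is a neighbor of the constant sequence $m$, so the hypothesis on $T_n$ holds along $(m_n)$. For this subproblem, $\tau^2=4$ and $\theta^2/5=\Lambda_2$. Hence both $T_n$ and $\hat m_2$ satisfy (4.2). Their difference is $o_P(r_n)$ under $m_n$, and by contiguity under $m$.

(c) Let $T^\flat=\sum W_i^\flat Y_i$ be the intercept of the unweighted least squares line on the same window, and put $D=T^\circ-T^\flat$. On the window, $W_i^\flat$ is an affine function of $X_i$, and both sets of weights reproduce affine functions. Therefore $\sum W_i^\flat(W_i-W_i^\flat)=0$, and $T^\flat$ and $D$ are independent given the design.

There is a design event $E_n$, with probability tending to 1, on which the ridge factor is within $1/n$ of 1 and

$$\sum|W_i|\le2,\qquad\sum|W_i^\flat|\le2,\qquad\frac1{20b}\le nh\sum(W_i-W_i^\flat)^2\le nh\sum W_i^2\le\frac1b .$$

On $E_n$, the conditional bias $\beta$ of $T^\flat$ satisfies $|\beta|\le Ch^2$. Let $[D]$ be the projection of $D$ onto $[-Ch^2,Ch^2]$. Use the estimator $T^\flat+[D]$ on $E_n$ and $\hat m_2$ off $E_n$. Since $-\beta$ lies in the interval,

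$$(\beta+[D])^2\le(\beta+D)^2-(|D|-Ch^2)_+^2 .$$

Given a design in $E_n$, the variable $D$ is normal with standard deviation of exact order $h^2$. By independence, the conditional MSE is therefore at least $ch^4$ below that of $T^\circ$, where $c>0$ does not depend on $m$. On $E_n$, the conditional MSEs of $T^\circ$ and $\hat m_2$ differ by $o(h^4)$ uniformly. This proves the first assertion. The second follows from Theorem 4(a). □

The last two proofs use an elementary bound. If the law of $T$ is within Kolmogorov distance $0.05$ of $N(\mu,\sigma^2)$, then, since $\Phi(-1)>0.15$,

$$E(T-a)^2\ge(|\mu-a|+\sigma)^2/10\qquad\text{for every }a.\tag{6.5}$$

PROOF OF THEOREM 6. *Necessity.* Fix $L>0$ and let $k=\lceil L\log n\rceil$. Let $u_n=(a_n-C|x-x_0|)_+$, with $a_n$ chosen so that $n\|u_n\|^2=Bk^2$. Then $a_n\sim c(k^2/n)^{1/3}$, where $c>0$ does not depend on $L$.

Let $N(\mu_j,\sigma_j^2)$ approximate the law of $T_n$ under $ju_n/k$, for $0\le j\le k$. Lemma 2 applies to any sequence of consecutive pairs. Hence, uniformly in $j$ and for large $n$,

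$$\sigma_{j+1}\le(1+o(1))\sigma_j,\qquad|\mu_{j+1}-\mu_j|\le2\sigma_j .$$

By (6.5) and the risk bound at $m=0$, we have $|\mu_0|+\sigma_0=O(n^{-2/5})$. Therefore

$$|\mu_k|+\sigma_k\le n^{-2/5+o(1)}=o(a_n).$$

The MSE at $u_n$ is thus at least $(1-o(1))a_n^2$. Since $L$ is arbitrary, $\lambda_n/\log n\to\infty$.

*Sufficiency.* We may assume that $\lambda=\lambda_n\le\log^2n$. Put

$$h_1=(\lambda^2/n)^{1/3},\qquad h_2=n^{-1/5},\qquad v=(nh_1)^{-1/2},\qquad\eta=\log n/\lambda .$$

Then $v\lambda=h_1$ and $\eta\to0$. Let $k_j$ be the uniform density on $[x_0-h_j,x_0+h_j]$, and define

$$U_j=\frac1n\sum_i\frac{k_j(X_i)Y_i}{g(X_i)},\qquad Z=\frac{U_1-U_2}{v},\qquad T_n=U_2+v\Psi(Z),$$

where $\Psi(0)=0$ and $\Psi'(z)=\min\{1,e^{\eta(|z|-\lambda)}\}$.

The variable $Z$ is a sum of i.i.d. terms $\xi_i$ with $|\xi_i|\le\text{const}\cdot v|Y_i|$ and $nE\xi_i^2e^{|\xi_i|}=O(1)$. Hence $Ee^{|Z-EZ|}=O(1)$ uniformly on $\mathscr D_1$.

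Since $|\Psi(z)-z|\le\lambda$, we have $|T_n-U_1|\le h_1$. The MSE on $\mathscr D_1$ is therefore $O(h_1^2+v^2)=O(h_1^2)$.

On $\mathscr D_1\cap\mathscr D_2$ we have $EZ=O(h_2^2/v)\to0$. Also $|\Psi(z)|\le|z|(n^{-1/2}+1_{\{|z|>\lambda/2\}})$, so $E\Psi(Z)^2=O(1/n)$. The MSE there is $O(n^{-4/5})$, as it is for $U_2$.

It remains to prove uniform normality. Put $w=\Psi'(EZ)\in(0,1]$. Since $\log\Psi'$ is Lipschitz with constant $\eta$,

$$|\Psi(Z)-\Psi(EZ)-w(Z-EZ)|\le w|Z-EZ|\,(e^{\eta|Z-EZ|}-1).$$

Thus, uniformly on $\mathscr D_1$,

$$T_n=\text{constant}+wU_1+(1-w)U_2+o_P(wv).$$

The linear term is an i.i.d. average with kernel $k_w=wk_1+(1-w)k_2$. Its variance is at least $(B/n)\int k_w^2/g$, which is at least a constant times $w^2v^2$. Its Lyapunov ratio is

$$O\big(n^{-1/2}\|k_w\|_\infty/\|k_w\|_{L_2}\big)=O(v).$$

The Berry–Esseen theorem completes the proof. □

PROOF OF THEOREM 7. Fix an integer $L\ge1$ and a function $\psi\in C_c^\infty(0,1)$ with $\int\psi^2=1$. Divide $[0,1]$ into $N$ equal cells, arranged in groups of $L$, and put

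$$a_j(x)=(LBN/n)^{1/2}\psi(Nx-j),\qquad0\le j<N .$$

In each group, independently, choose one cell $j$ and one sign uniformly at random. Let $m$ be the sum of the chosen functions $\pm a_j$. Then

$$\|m^{(k)}\|_{L_\nu}=L^{1/2-1/\nu}(B/n)^{1/2}N^{k+1/2}\|\psi^{(k)}\|_{L_\nu}.$$

We may therefore take $N\sim c_1(nL^{2/\nu-1})^{1/(2k+1)}$, with $c_1>0$ independent of $L$, and have $m\in\mathscr W$ for large $n$.

Fix $x$ in cell $j$, and condition on the choices in the other groups. The $2L$ remaining functions are at mutual distance at most $2(LB/n)^{1/2}$. Lemma 2 applies uniformly in $x$ and in the conditioning, since it applies to every sequence of such choices. For large $n$, the normal approximations to $\hat m_n(x)$ therefore have standard deviations in some interval $[\sigma,2\sigma]$. Their means under $+a_j$ and $-a_j$ differ by at most $3\sqrt L\,\sigma$.

If $\sigma\ge|a_j(x)|/(3\sqrt L)$, then by (6.5) each of the $2L$ risks is at least $a_j(x)^2/(90L)$. Otherwise one of the two means misses its target by at least $|a_j(x)|/2$, and the average risk is at least $a_j(x)^2/(80L)$.

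Integrating over $x$ shows that the Bayes MISE is at least $NB/(90n)$. Hence

$$\liminf_n\ n^{2k/(2k+1)}\sup_{\mathscr W}E_m\int_0^1(\hat m_n-m)^2\,dx\ \ge\ \frac{c_1B}{90}\,L^{(2/\nu-1)/(2k+1)} .$$

Since $\nu<2$, the right side tends to infinity with $L$. □
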